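# Softmax Policy Gradient Can Take Triply Exponential Time in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei, Chi and Chen showed that the softmax policy gradient (PG) method with exact gradients can need a number of iterations that is doubly exponential in the effective horizon $H=\frac1{1-\gamma}$. Their Markov decision process (MDP) has $\Omega(H^6)$ states. We determine how far this requirement can be lowered. For MDPs with three actions and $|\mathcal S|\le\log_2H$ states, the worst-case cost of reaching constant accuracy with stepsize $\eta$ is
$$\frac1\eta\,H^{\,2^{\,2^{\Theta(|\mathcal S|)}}}\quad\text{iterations},$$
under a uniform initial policy and a uniform initial state distribution. In particular, the method can take time triply exponential in the number of states. Moreover, $\Theta(\log H)$ states are necessary and sufficient for a running time that is doubly exponential in a power of $H$. The lower bound forces the method to run a binary counter, each increment of which raises the elapsed time to a fixed power.

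## 1 Introduction

Gradient ascent on softmax logits is the basic form of policy optimization. On a tabular discounted MDP with exact gradients, it converges to the optimal value (Agarwal et al., 2021). Its error is inversely proportional to the iteration count, up to a factor that depends on the instance (Mei et al., 2020a). Li et al. (2023) showed that this factor can be enormous. They constructed a three-action MDP on which constant accuracy takes $\frac1\eta|\mathcal S|^{2^{\Omega(H)}}$ iterations.

Their theorem assumes $|\mathcal S|\gtrsim H^6$. Most of these states only adjust visitation probabilities, but the mechanism itself also needs many states. It is a chain of length $\Theta(H)$ in which each state delays the algorithm once. One might therefore expect the cost to be at most doubly exponential in the number of states. This suggests the following question:

> *How many states does it take to make softmax PG slow, and how slow can it be with a given number of states?*

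### 1.1 Main result

The answer is one exponential worse than a chain can produce:

> *An MDP can delay softmax PG exponentially many times in its number of states, with each delay raising the elapsed time to a power.*

Throughout, rewards lie in $[-1,1]$, gradients are exact, the initial state distribution is uniform, the initial logits are zero, and $0<\eta<(1-\gamma)^2/5$. This is the setting of Li et al. We write $V^{(\tau)}$ for the value function after $\tau$ iterations.

**Theorem 1.** *There are universal constants $\alpha,N_0>0$ such that the following holds whenever $N_0\le|\mathcal S|\le\log_2H$. There is a $\gamma$-discounted MDP with state space $\mathcal S$ and at most three actions per state on which*
$$\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\big[V^\star(s)-V^{(\tau)}(s)\big]>1\qquad\text{for all }\ \tau\le\frac1\eta\,H^{\,2^{\,2^{\alpha|\mathcal S|}}}.$$

This is optimal up to the constant $\alpha$.

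**Theorem 2.** *Let $0<\varepsilon\le1$ and $\Gamma=10|\mathcal S|H/\varepsilon$. On every MDP with at most three actions per state, $\|V^\star-V^{(\tau)}\|_\infty\le\varepsilon$ once*
$$\tau\ge\frac1\eta\,\Gamma^{\,21\cdot5^K},\qquad K=\min\big\{3^{|\mathcal S|},\ \lceil H\log(4H/\varepsilon)\rceil\big\}.$$
*With at most two actions per state, $\tau\ge\frac1\eta\Gamma^{\,21+7\cdot2^{|\mathcal S|}}$ suffices.*

*Remark 1 (Size of the instance).* For $H=2^{|\mathcal S|}$, all rewards and probabilities in Theorem 1 are rationals with $O(|\mathcal S|)$ bits. The instance does not depend on $\eta$. We have not optimized the constants; the proof gives $\alpha=10^{-7}$.

*Remark 2 (Number of actions).* The last claim of Theorem 2 shows that Theorem 1 is false with two actions.

**Comparisons with prior results.** Theorem 1 of Li et al. provides universal constants $C_1,C_2,C_3>0$ with the following property. For $\gamma>0.96$ and $|\mathcal S|\ge C_3H^6$, some three-action MDP needs $\frac{C_1}\eta|\mathcal S|^{2^{C_2H}}$ iterations to reach average error $0.07$. Table 1 compares the two lower bounds.

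| | Li et al. (2023) | this work | best possible |
|---|---|---|---|
| states needed for time $2^H$ | $O(H^6)$ | $O(\log\log H)$ | $\Omega(\log\log H)$ |
| states needed for time $2^{2^{H^{\Omega(1)}}}$ | $O(H^6)$ | $O(\log H)$ | $\Omega(\log H)$ |
| time with $N$ states and $H\le2^N$ | $2^{2^{\Omega(N^{1/6})}}$ | $2^{2^{2^{\Omega(N)}}}$ | $2^{2^{2^{O(N)}}}$ |

*Table 1: Three actions and constant accuracy. Time is the stepsize multiplied by the number of iterations. The last column follows from Theorem 2.*

With $\log_2H$ states, our exponent is $2^{H^{\Omega(1)}}$. We do not recover the exponent $2^{\Omega(H)}$ that Li et al. obtain with many more states. Together, the two lower bounds cover all regimes.

**Corollary 3.** *For all sufficiently large $N$ and $H$, the worst-case number of iterations needed for average error $0.07$, over MDPs with at most $N$ states and three actions, is*
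$$\frac1\eta\,(NH)^{\,2^{\,2^{\Theta(\min\{N,\ \log H\})}}}.$$

**Comparison with other methods.** Take $H=2^{|\mathcal S|}$. Policy iteration stops within $3^{|\mathcal S|}$ steps. Natural PG reaches constant accuracy within $O(H^2)=2^{O(|\mathcal S|)}$ steps (Agarwal et al., 2021). On our instance, softmax PG is two exponentials slower than either.

**Crux of the construction.** Call an interval of the form $[t,t^{100}]$ a *round*. We prove two facts on this scale.

- Every state exploits an available improvement within one round.
- A chain of $r$ three-action gadgets withholds an improvement for $\Omega(r)$ rounds. Whatever its history, one round of rest restores its ability to do so.

Softmax PG thus behaves like an asynchronous policy iteration with reusable delay elements. From these elements we build a counter that uses a constant number of states per bit.

### 1.2 Other related works

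**Softmax PG.** Mei et al. (2020b) studied its plateaus. Liu et al. (2024) proved convergence for every constant stepsize, using one-step improvement bounds like Lemma 1 below. Conservation of the logit sum and lower bounds on individual logits also appear in bandit analyses (Lattimore, 2026). Polynomial guarantees are known for modified methods (Agarwal et al., 2021; Klein et al., 2024; Labbi et al., 2026).

**Sources of the construction.** The way a single three-action state raises time to a power is due to Li et al. They hold two inferior actions in a near tie and use a two-action "adjoint" state to break the tie. Our delay lines adapt that gadget. What is added here is an analysis that is valid after an arbitrary history and while the surrounding values move.

The counter follows the pattern of the lower bounds for strategy and policy iteration by Friedmann (2009) and Fearnley (2010); see also Friedmann et al. (2011) and Avis and Friedmann (2017). From them we take bits stored in cycles with rare exits, entry fees, and the repeated disruption of higher bits. Those constructions are tailored to particular switching rules. We need one that tolerates the imprecise timing of gradient ascent.

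**Long improving paths.** Anagnostides et al. (2026) combine an exponentially long path with inertia to prove a doubly exponential lower bound for fictitious play in potential games.

### 1.3 Paper organization

Section 2 fixes notation and Section 3 describes the MDP. Section 4 states the main lemmas and derives the theorems from them. Section 5 lists open questions. The lemmas are proved in the appendix.

## 2 Background

**Discounted MDPs.** An MDP has $N=|\mathcal S|$ states, action sets $\mathcal A_s$, rewards $r(s,a)$, a transition kernel $P$, and a discount factor $\gamma$. For a policy $\pi$, the value function, Q-function and advantage satisfy
$$Q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),\qquad A=Q-V.$$
Let $\mu$ be uniform on $\mathcal S$. The vector $D=\mu^\top(I-\gamma P_\pi)^{-1}$ is the unnormalized discounted visitation measure. It satisfies $1/N\le D(s)\le H$.

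**Softmax PG.** The policy is $\pi(a|s)\propto e^{\theta(s,a)}$. Starting at $\theta=0$, gradient ascent on $V(\mu)$ performs the update
$$\theta(s,a)\leftarrow\theta(s,a)+\eta\,D(s)\,\pi(a|s)\,A(s,a).\tag{1}$$
Since $\sum_a\pi(a|s)A(s,a)=0$, the logits at each state always sum to zero.

**Time.** For real $t\ge0$, a quantity *at time $t$* is its value at iteration $\lfloor t/\eta\rfloor$. We mark it with a superscript $t$ when needed. The stepsizes used between times $t$ and $t'$ sum to $t'-t$, up to an error smaller than $1$.

**Lemma 1.** *Each iteration increases $V(s)$ by at least $\frac14\eta D(s)\sum_a\pi(a|s)^2A(s,a)^2$. In particular, all values and Q-values are nondecreasing in time.*

## 3 Construction of a hard MDP

Let $n=\lfloor N/10^6\rfloor$, and assume that $n$ exceeds a large universal constant. Set
$$B=1000^n,\quad\beta=B^{-2},\quad\nu=B^{-5},\quad\kappa=B^{-7},\quad\lambda=1-B^{-11},\quad\xi=B/H.$$
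Bit $l$ of the counter has weight $w_l=100^l$. With $W_l=w_1+\dots+w_l$ and $W_0=0$,
$$w_l\ge2W_{l-1}+100.\tag{2}$$

**Specifying actions by expressions.** We first write down Bellman equations and then realize them as an MDP. The name of a state also denotes its value. An *expression* is a constant plus a nonnegative combination of state values whose weights sum to at most one. An action *with expression $E$* has Q-value $\lambda E$.

**Delay lines.** A line is specified by an integer $r$ and four expressions: an *input* $X$, a *default* $Y$, and two *controls* $Y^+,Y^-$. It has $\ell=2r+1$ states $x_1,\dots,x_\ell$, and $x_\ell$ is its *output*. Put $x_0=X$ and
$$Y_j=(1-\ell\nu)Y+\nu\big(jY^++(\ell-j)Y^-\big),\qquad\text{so that}\quad Y_j-Y_{j-1}=\nu(Y^+-Y^-).$$
The actions at $x_j$ have the following expressions.

| | forward action $\mathsf f$ | default action $\mathsf d$ | mixed action $\mathsf m$ |
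|---|---|---|---|
| $j$ odd | $x_{j-1}$ | $Y_j$ | none |
| $j$ even | $x_{j-1}$ | $(1-\kappa)Y_j+\kappa\lambda Y_{j-1}$ | $(1-\kappa)Y_j+\kappa x_{j-1}$ |

At an even state, $\mathsf d$ and $\mathsf m$ are tied if the preceding state plays its default action. We write $\mathsf L(x)$ for the line with output $x$.

**Two chains that read the counter.** Put $c_n=h_n=0$. For $1\le l\le n$, introduce two states with two actions each:
$$c_{l-1}:\ \{\,c_l,\ \ p_l-w_l\,\},\qquad\qquad h_{l-1}:\ \{\,h_l,\ \ q_l-w_l\,\}.$$
The quantities $p_l,q_l$ are defined next. Abbreviate
$$c=c_0,\qquad h=h_0,\qquad G_l=h_l+2w_l.$$

**Levels $1\le l<n$.** Level $l$ consists of four lines.

| output | $r$ | input $X$ | default $Y$ | $Y^+$ | $Y^-$ |
|---|---|---|---|---|---|
| $b_l$ | $200000$ | $(1-\beta)g_l+\beta G_l$ | $c$ | $c_l+W_{l-1}$ | $h+1$ |
| $g_l$ | $200000$ | $b_l$ | $h+2$ | $c_l+W_{l-1}$ | $h+1$ |
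| $p_l$ | $100$ | $b_l$ | $c+5$ | $1$ | $0$ |
| $q_l$ | $4000$ | $p_l$ | $c+6$ | $1$ | $0$ |

The first two lines form a *ring*. If all its states play forward, their values are close to $G_l$. The other two lines report this value, first to the $c$-chain and later to the $h$-chain.

**Level $n$.** The top level starts the counter. Put $p_n=2w_n$, a constant. The *starter* is a state $o$ with two actions whose Q-values, without the factor $\lambda$, are
$$2\xi w_n+(1-\xi)\,o\qquad\text{and}\qquad0.$$
The line $\mathsf L(q_n)$ has $r=n$, input $o$, default $w_n$, and controls $Y^+=1$, $Y^-=0$.

**Realization as a discounted MDP.** We have defined fewer than $10^6n\le N$ states. Add absorbing states with zero reward to reach $N$. Since $H\ge2^N\ge B^{26000}$, each equation above has the form
$$Q(s,a)=\tilde r(s,a)+\sum_{s'}\tilde P(s'|s,a)V(s'),$$
with $|\tilde r|\le B$ and row sums at most $1-B/H$. Define
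$$r=\tilde r/B,\qquad\gamma P(s'|s,a)=(1-1/B)\mathbf 1\{s'=s\}+\tilde P(s'|s,a)/B.$$
The last expression has row sums at most $\gamma$. Send the missing probability to an absorbing state.

For every policy, the equations $V=r_\pi+\gamma P_\pi V$ and $V=\tilde r_\pi+\tilde P_\pi V$ are equivalent. Both descriptions therefore give the same function $\theta\mapsto V(\mu)$ and the same PG iterates. When analyzing this instance, we use (1) with $Q=\tilde r+\tilde PV$ and $D=\mu^\top(I-\tilde P_\pi)^{-1}$.

**Lemma 2.** *At all times, all values lie in $[-2^nw_n,\,2w_n]$, and all expressions above have absolute value at most $B$. Every state of a line or a chain satisfies $1/B\le D(s)\le B^{11}$.*

## 4 Analysis: proof outline

### 4.1 Preparation: crossing times and constants

For the hard instance, we use
$$\Gamma=B^{13},\qquad\zeta=B^{-10},\qquad\delta=B^{-7},\qquad\rho=\nu/2.$$
Then $H\ge\Gamma^{2000}$ and $\eta\le\Gamma^{-5}$. Since $n$ is large, both $n$ and the length of every line are at most $\sqrt B$. Lemma 2 gives
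$$|\lambda E-E|\le\zeta,\qquad|Y_j-Y|\le B^{-3},\qquad2B/\Gamma\le\zeta.\tag{3}$$
We write $t^{[j]}=t^{100^j}$ for the time $j$ rounds after $t$.

For $m=\sum_{l=1}^nm_l2^{l-1}$ with $m_l\in\{0,1\}$, put
$$v_j(m)=\sum_{l>j}m_lw_l,\qquad v(m)=v_0(m).$$
For $2^{n-1}\le m<2^n$, let $k$ be the lowest one bit of $m$. Define the *crossing time*
$$T_m=\min\{t:\ q_k^t>v(m)+10\},$$
with $\min\emptyset=\infty$.

When $m<2^n-1$ is fixed, $i$ denotes its lowest zero bit. We then write $v_j=v_j(m)$, $v=v(m)$ and $v'=v(m+1)$. Thus
$$v=v_i+W_{i-1},\qquad v'=v_i+w_i\ge v+W_{i-1}+100.\tag{4}$$

### 4.2 A high-level picture

A line can be in the following conditions.

- It is *uphill* if $Y^+-Y^-\ge\frac12$, and *downhill* if $Y^+-Y^-\le-\frac12$.
- It is *idle* if it is uphill and $X\le Y-\beta$.
- It is *shut* if its output state plays forward with probability at most $1/\Gamma$.

After being idle, an uphill line transmits a high input one gadget at a time. In a downhill line, the states switch to forward in parallel.

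> **One increment of the counter.**
> 1. Both $c$ and $h$ settle near $v$. The ring of the lowest zero bit $i$ is downhill and acquires the value $G_i$. The rings of the other zero bits are uphill. In each of them, $\mathsf L(b_l)$ blocks while $\mathsf L(g_l)$ rests.
> 2. The new value passes through $\mathsf L(p_i)$, and $c$ rises to $v'$ while $h$ lags. The rings below $i$ are reset. At the zero bits above $i$, $\mathsf L(g_l)$ now blocks while $\mathsf L(b_l)$ rests.
> 3. The new value passes through $\mathsf L(q_i)$, and $h$ catches up.

### 4.3 Proof outline

#### Step 1: every state reacts within one round

For $\Gamma\ge10$, call a state *$\Gamma$-regular* if, at all times and for all actions $a,a'$,
$$1/\Gamma\le D(s)\le\Gamma,\qquad|Q(s,a)|\le\Gamma,\qquad\eta D(s)\,|Q(s,a)-Q(s,a')|\le\tfrac12.$$
By Lemma 2, all line and chain states are regular with $\Gamma=B^{13}$. An action *leads* if its Q-value exceeds those of the other actions by at least $1/\Gamma$.

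**Lemma 3.** *Let $s$ be a $\Gamma$-regular state with at most three actions, and let $a\in\mathcal A_s$. For $t\ge\Gamma^{20}$:*

*(i) $V^{t^4}(s)\ge Q^t(s,a)-1/\Gamma$.*

*(ii) If $a$ leads throughout $[t,t']$, then $\pi(a|s)\ge1-1/\Gamma$ throughout $[t^4,t']$.*

*If $s$ has two actions, then for $t\ge1$:*

*(iii) If $a$ leads throughout $[t,t')$ and $t'\ge\Gamma^6t$, then $1-\pi^{t'}(a|s)\le\Gamma^3/t'$.*

*(iv) $V^{\Gamma^6t}(s)\ge Q^t(s,a)-1/\Gamma$.*

Applying (iv) along a chain gives, for $0\le j<l\le n$ and $t\ge1$,
$$c_j^{\Gamma^{6n}t}\ge p_l^t-w_l-\delta,\qquad h_j^{\Gamma^{6n}t}\ge q_l^t-w_l-\delta.\tag{5}$$
Once $t\ge H^n$, an entire chain therefore reacts within one round. For lines we have the following.

**Lemma 4.** *Consider any line and any $t\ge\Gamma^{20}$.*

*(i) At all times, $x_j\le\max\{x_{j-1},\,Y+B^{-3}\}+2\zeta$. If the line is shut, its output is at most $Y+B^{-3}+2\zeta$.*

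*(ii) $x_j^{t^4}\ge x_{j-1}^t-2\zeta$.*

*(iii) If $x_{j-1}\ge Y_j+\rho/2$ throughout $[t,t']$, then $x_j\ge x_{j-1}-2\zeta$ throughout $[t^4,t']$.*

#### Step 2: a delay that can be reused

The next lemma makes no assumption about the policy at time $t_0$.

**Lemma 5.** *Consider a $\Gamma$-regular state with actions $\mathsf f,\mathsf d,\mathsf m$. Suppose that $\eta\le\Gamma^{-5}$, $1/\Gamma\le\kappa\le\frac12$, and*
$$1\le t_0\le t_1^{1/50},\qquad\Gamma^{1000}\le t_1\le t_2\le t_1^{4/3}.$$
*Assume that*
$$Q_{\mathsf f}\le\min\{Q_{\mathsf d},Q_{\mathsf m}\}-1/\Gamma\quad\text{and}\quad|Q_{\mathsf d}-Q_{\mathsf m}|\le\Gamma^4/t\qquad\text{for }t\in[t_0,t_1),\tag{6}$$
$$Q_{\mathsf m}\ge\kappa Q_{\mathsf f}+(1-\kappa)Q_{\mathsf d}+1/\Gamma\qquad\text{for }t\in[t_1,t_2).\tag{7}$$
*Then $\pi(\mathsf f)\le1/\Gamma$ throughout $[t_1,t_2]$.*

Applying this at successive even states yields the delay property.

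**Lemma 6.** *Let $\Gamma^{1000}\le T\le T'\le T^{(4/3)^r}$. If a line with parameter $r$ is idle throughout $[T^{1/100},T)$ and uphill throughout $[T,T')$, then it is shut throughout $[T,T']$.*

Since $(4/3)^{17}>100$, the line can stay shut for $\lfloor r/17\rfloor$ rounds.

#### Step 3: upper bounds on the values

Lemma 4(i) gives the following implication for $l<n$:
$$b_l\le c+1\quad\Longrightarrow\quad\mathsf L(p_l),\ \mathsf L(q_l)\text{ are idle and }p_l,q_l\le c+7.\tag{8}$$
Its premise holds whenever $\mathsf L(b_l)$ is shut. The next lemma concerns a single instant.

**Lemma 7.** *Fix $2^{n-1}-1\le m\le2^n-2$.*

*(i) If $p_l,q_l\le c+7$ for every zero bit $l$ of $m$, then $c_j,h_j\le v_j+B^{-6}$ for all $j$.*

*(ii) Suppose that $p_l,q_l\le c+7$ for every zero bit $l>i$, and that $q_i\le\max\{c,v'\}+10$. Then $c\le v'+B^{-6}$ and $h\le v'-80$.*

*(iii) Suppose that the hypotheses of (ii) hold and that $c_j\ge v'-1$ for all $j<i$. Then $\mathsf L(b_l),\mathsf L(p_l),\mathsf L(q_l)$ are idle for all $1\le l<i$.*

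#### Step 4: the counter visits every value

Put $e_l=3(n+1-l)\delta$. For $2^{n-1}\le m<2^n$ with lowest one bit $k$, let $(\mathrm I_m)$ be the statement that $H^{100n}\le T_m<\infty$ and that the following hold.

- **(a)** For every zero bit $l$ of $m$, the lines $\mathsf L(b_l),\mathsf L(p_l),\mathsf L(q_l)$ are idle throughout $[T_m^{1/100},T_m)$.
- **(b)** At time $T_m$, we have $c_j\ge v_j(m)-B^{-6}$ for all $j$.
- **(c)** At time $T_m$, the input of $\mathsf L(q_k)$ is at least $v_k(m)+2w_k-e_k$. Also, $q_l\ge v_l(m)+2w_l-e_l-\delta$ for every one bit $l>k$.

**Lemma 8.** *The statement $(\mathrm I_{2^{n-1}})$ holds.*

**Lemma 9.** *If $m<2^n-1$ and $(\mathrm I_m)$ holds, then $(\mathrm I_{m+1})$ holds. Moreover, $T_{m+1}\ge T_m^{100}$, and $c\le v(m)+B^{-6}$ at time $T_m$.*

#### Step 5: establishing Theorem 1

Let $m^*=2^n-1-2^{n-2}$, whose only zero bit is $n-1$. Lemmas 8 and 9 give
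$$T_{m^*}\ge H^{100^{\,2^{n-2}-1}}\ge H^{2^{2^n}}.$$
By monotonicity, $c\le W_n-w_{n-1}+B^{-6}$ up to time $T_{m^*}$. Part (b) of $(\mathrm I_{2^n-1})$ shows that $V^\star(c)\ge W_n-B^{-6}$.

Up to time $T_{m^*}$, the error at the single state $c$ is thus at least $w_{n-1}-1>N$. All other errors are nonnegative, so the average error exceeds $1$. Since $n\ge10^{-7}N$, the theorem follows. ∎

#### Step 6: establishing Theorem 2 and Corollary 3

*Proof of Theorem 2.* Here $\Gamma=10NH/\varepsilon$, and every state is $\Gamma$-regular. Call a time *pure* if $\|V^t-V^\sigma\|_\infty\le1/\Gamma$ for some deterministic policy $\sigma$.

Suppose that a time is not pure, and let $\sigma$ select a most likely action at each state. We have $\|V^\sigma-V^t\|_\infty\le H\max_s|A(s,\sigma(s))|$, so some state satisfies $|A(s,\sigma(s))|\ge\Gamma^{-2}$. By Lemma 1, that iteration increases $\sum_sV(s)$ by at least $\eta/(36\Gamma^5)$. This sum has range at most $2NH\le\Gamma/5$. The times that are not pure therefore have total length less than $\Gamma^7$.

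We can thus choose pure times $t_0\in[\Gamma^{20},2\Gamma^{20}]$ and $t_{j+1}\in[t_j^4,2t_j^4]$, with associated policies $\sigma_j$. They satisfy $t_j\le\Gamma^{21\cdot5^j}$.

If the error at $t_j$ exceeds $\varepsilon$, some advantage exceeds $\varepsilon/H\ge10/\Gamma$. By Lemma 3(i), the value of that state has increased by at least $9/\Gamma$ at all times from $t_{j+1}$ on. Hence $\sigma_j$ differs from every later $\sigma_{j'}$. There are at most $3^N$ deterministic policies, so the error at $t_{3^N}$ is at most $\varepsilon$.

Lemma 3(i) also gives
$$\|V^\star-V^{t_{j+1}}\|_\infty\le\gamma\|V^\star-V^{t_j}\|_\infty+1/\Gamma.$$
The error at $t_j$ is therefore at most $2H\gamma^j+H/\Gamma$. This is at most $\varepsilon$ once $j\ge H\log(4H/\varepsilon)$.

With two actions, use Lemma 3(iv) and choose $t_{j+1}\in[\Gamma^6t_j,2\Gamma^6t_j]$. Then $t_j\le\Gamma^{21+7j}$, and there are at most $2^N$ deterministic policies. ∎

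*Proof of Corollary 3.* The upper bound follows from Theorem 2. If $N<C_3H^6$, apply Theorem 1 with $\min\{N,\lfloor\log_2H\rfloor\}$ states and use $H\ge(NH)^{1/8}$. Otherwise apply the theorem of Li et al. quoted in Section 1.1 and use $N\ge(NH)^{1/2}$. ∎

## 5 Discussion

For a fixed number of states, softmax PG with three actions converges in time polynomial in the horizon. We have shown that the worst-case degree of this polynomial is doubly exponential in the number of states. The slowdown discovered by Li et al. therefore needs very few states, because the same states can produce it repeatedly.

Three questions remain open.

1. Can the full exponent $2^{\Omega(H)}$ be obtained with polylogarithmically many states? Our rings use a horizon that is a large power of the number of increments.
2. What is the correct constant in the top exponent? Our upper and lower constants are far apart.
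3. Does the triple exponential survive small random perturbations of the MDP? Our delay lines, like the gadget of Li et al., rely on exactly tuned ties.

## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*.
- I. Anagnostides, I. Panageas, N. Patris and T. Sandholm (2026). (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.
- D. Avis and O. Friedmann (2017). An exponential lower bound for Cunningham's rule. *Mathematical Programming*.
- J. Fearnley (2010). Exponential lower bounds for policy iteration. *ICALP*.
- O. Friedmann (2009). An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.
- O. Friedmann, T. Hansen and U. Zwick (2011). Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *STOC*.
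- S. Klein, X. Zhang, T. Başar, S. Weissmann and L. Döring (2024). Structure matters: dynamic policy gradient. arXiv:2411.04913.
- S. Labbi, D. Tiapkin, P. Mangold and E. Moulines (2026). Beyond softmax and entropy: convergence rates of policy gradients with f-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604.
- T. Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- G. Li, Y. Wei, Y. Chi and Y. Chen (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*. arXiv:2102.11270.
- J. Liu, W. Li and K. Wei (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans (2020a). On the global convergence rates of softmax policy gradient methods. *ICML*.
- J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári and D. Schuurmans (2020b). Escaping the gravitational pull of softmax. *NeurIPS*.

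## Appendix A. Preliminary facts (Lemmas 1 and 2)

When a state is fixed, we write actions as subscripts. A superscript $+$ on a policy, value or logit variable denotes the next iterate.

### A.1 Proof of Lemma 1

The logit increments $\Delta_a=\eta D\pi_aA_a$ satisfy $|\Delta_a|\le2\eta H^2\le\frac12$. Since $\sum_a\pi_aA_a=0$,
$$\sum_a\pi_a^+A_a=\frac{\sum_a\pi_aA_a(e^{\Delta_a}-1)}{\sum_a\pi_ae^{\Delta_a}}\ge\frac14\,\eta D\sum_a\pi_a^2A_a^2.$$
The difference $V^+-V$ is obtained by applying $(I-\gamma P_{\pi^+})^{-1}$ to the vector of left-hand sides. That matrix is entrywise at least $I$. ∎

### A.2 Proof of Lemma 2

**Upper bound.** Assign the number $W_n-W_j$ to $c_j$ and $h_j$. Assign $W_n-W_l+2w_l$ to every state of level $l$. These numbers lie in $[0,2w_n]$.

Under this assignment, $G_l$ equals the number assigned to level $l$. For $l<n$, that number is at least $W_n+100$, while the defaults and controls are at most $W_n+6$. Hence no action in such a level has a Q-value above the number assigned to its state. The same is immediate for the chains and for level $n$. The assignment is a supersolution of the Bellman equations, so it bounds the value of every policy.

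**Lower bound.** Read $\tilde P$ as a transition kernel whose missing mass is termination. Negative rewards occur only when a chain state pays a fee $w_l\le w_n$. From any chain state, the uniform policy terminates without another fee with probability at least $2^{-n}$. It therefore pays at most $2^n$ fees in expectation. Thus $V^0\ge-2^nw_n$, and Lemma 1 extends this to all times. Every expression is consequently bounded in absolute value by $(2^n+2)w_n\le B$.

**Visitation.** We have $D(s)\ge1/N\ge1/B$. Each step from a line or chain state terminates with probability at least $B^{-11}$. The expected number of visits to these states is therefore at most $B^{11}$. ∎

## Appendix B. Dynamics of a single state (Lemmas 3 and 5)

Fix a $\Gamma$-regular state with at least two actions; the claims for a single action are trivial. Put
$$u_a=e^{-\theta_a},\qquad Z=\sum_a1/u_a.$$
Then $\prod_au_a=1$ and $\pi_a=1/(u_aZ)$. The AM–GM inequality gives $Z\ge2$. Since $u_a^+=u_ae^{-\Delta_a}$ with $|\Delta_a|\le\frac12$,
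$$u_a^+-u_a=-\chi\,\frac{\eta DA_a}Z\qquad\text{for some }\chi\in[\tfrac12,2].\tag{9}$$
Using $|A_a|\le2\Gamma$, we obtain a bound that holds after every history:
$$u_a^t\le3\Gamma^2t\qquad(t\ge1).\tag{10}$$

### B.1 Proof of Lemma 3

**Parts (i) and (ii).** We claim that $A_a<\Gamma^{-2}$ at some time in $[t,t^4]$. Suppose not, and let $\Sigma$ be the sum of $\eta D/Z$ over the updates in this interval. Since $u_a$ stays positive, (9) and (10) give $\Sigma\le6\Gamma^4t$.

Every action $a'$ then satisfies $u_{a'}\le3\Gamma^2t+4\Gamma\Sigma\le27\Gamma^5t$ throughout the interval. The product constraint gives $Z\le3(27\Gamma^5t)^2$. Hence
$$t^4-t-1\le\Gamma\cdot3(27\Gamma^5t)^2\cdot\Sigma\le13122\,\Gamma^{15}t^3.$$
This is impossible for $t\ge\Gamma^{20}$, which proves the claim. Part (i) follows by monotonicity.

If $a$ leads, then $A_a\ge(1-\pi_a)/\Gamma$. At the time supplied by the claim, we therefore have $\pi_a\ge1-1/\Gamma$. An action that leads and is most likely has the largest value of $\pi_aA_a$. Its logit then grows at least as fast as the others, so its probability does not decrease. This proves (ii).

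**Parts (iii) and (iv).** Let $a'$ be the other action, and put $z=\theta_a-\theta_{a'}$. Then
$$z^+-z=2\eta D\pi_a\pi_{a'}(Q_a-Q_{a'}),\qquad|z^+-z|\le\tfrac14.$$
The function $\psi(z)=z+\sinh z$ satisfies $\psi'(z)=1/(2\pi_a\pi_{a'})$ and $|\psi''/\psi'|\le1$. Therefore
$$\psi(z^+)-\psi(z)=\chi\,\eta D(Q_a-Q_{a'})\qquad\text{for some }\chi\in[\tfrac12,2].$$
Under the hypothesis of (iii),
$$\psi(z^{t'})\ge-4\Gamma^2t+\frac{t'-t-1}{2\Gamma^2}\ge\frac{t'}{\Gamma^3}.$$
Since $\psi(z)\le e^z$ and $\pi_{a'}\le e^{-z}$, part (iii) follows.

If (iv) failed, monotonicity would give $A_a>1/\Gamma$ throughout $[t,\Gamma^6t]$, so $a$ would lead there. At the end of the interval, (iii) would give $A_a\le2\Gamma\cdot\Gamma^{-3}<1/\Gamma$. This is a contradiction. ∎

### B.2 Proof of Lemma 5

Put $U=t_1^{1/40}$. We repeatedly use $10\le\Gamma\le t_1^{1/1000}$ and the identity
$$Z=u_{\mathsf f}(u_{\mathsf d}+u_{\mathsf m})+u_{\mathsf d}u_{\mathsf m}.$$

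**Stage 1: the interval $[t_0,t_1]$.** By (6), both $A_{\mathsf d}$ and $A_{\mathsf m}$ are at least $-\Gamma^4/t$. Equations (9) and (10) give
$$u_{\mathsf d},\,u_{\mathsf m}\le3\Gamma^2t_0+2\Gamma^5\log t_1\le U.$$
Also, $A_{\mathsf f}\le-(1-\pi_{\mathsf f})/\Gamma$. Each update therefore increases $u_{\mathsf f}$ by at least
$$\frac{\eta(1-\pi_{\mathsf f})}{2\Gamma^2Z}.$$

While $u_{\mathsf f}\le U$, we have $Z\le3U^2$ and $1-\pi_{\mathsf f}\ge1/(UZ)$. The increment is then at least $\eta/(18\Gamma^2U^5)$, so $u_{\mathsf f}$ exceeds $U$ before time $t_1/4$.

After that, $\pi_{\mathsf f}\le\frac13$ and $Z\le3Uu_{\mathsf f}$. Each update increases $u_{\mathsf f}^2$ by at least $2\eta/(9\Gamma^2U)$. Consequently,
$$F:=u_{\mathsf f}^{t_1}\ge\Big(\frac{t_1}{9\Gamma^2U}\Big)^{1/2}\ge t_1^{0.48}.$$

**Stage 2: the interval $[t_1,t_2]$.** Consider
$$\Phi=\kappa u_{\mathsf f}+(1-\kappa)u_{\mathsf d}-u_{\mathsf m}.$$
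Apply $e^{-x}\ge1-x$ to the first two terms and $e^{-x}\le1-x+x^2$ to the last. Together with (7), this gives
$$\Phi^+-\Phi\ge\frac{\eta D}Z\Big(Q_{\mathsf m}-\kappa Q_{\mathsf f}-(1-\kappa)Q_{\mathsf d}-\eta D\pi_{\mathsf m}A_{\mathsf m}^2\Big)\ge\frac{\eta D}Z\Big(\frac1\Gamma-4\eta\Gamma^3\Big)\ge0.$$
Thus $\Phi\ge\kappa F-U\ge\frac34\kappa F$ throughout this stage.

Whenever $u_{\mathsf f}\in[F/4,F/2]$, it follows that $u_{\mathsf d}\ge\kappa F/4$ and $Z\ge\kappa F^2/16$. By (9), an update from this range changes $u_{\mathsf f}$ by at most $64\eta\Gamma^3/F^2$. An arbitrary update changes it by at most $1$. To bring $u_{\mathsf f}$ below $F/4$, the stepsizes must therefore sum to at least
$$\frac{(F/4-1)F^2}{64\Gamma^3}\ge\frac{F^3}{512\Gamma^3}\ge t_1^{1.43}>t_1^{4/3}+1.$$
Hence $u_{\mathsf f}\ge F/4$ throughout $[t_1,t_2]$, and $\pi_{\mathsf f}\le1/u_{\mathsf f}\le1/\Gamma$. ∎

## Appendix C. Analysis of delay lines (Lemmas 4 and 6)

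### C.1 Proof of Lemma 4

Every expression at $x_j$ is a convex combination of $x_{j-1}$, $Y_j$ and $\lambda Y_{j-1}$. Together with (3), this gives the first claim of (i). The output state has odd index, so if the line is shut, its value is at most $\lambda Y_\ell+2B/\Gamma$. This gives the second claim.

Part (ii) is Lemma 3(i) applied to the forward action.

Under the hypothesis of (iii), the forward action beats each other action by at least
$$\lambda\big((1-\kappa)\rho/2-2\kappa B\big)\ge1/\Gamma.$$
Lemma 3(ii) then gives $x_j\ge\lambda x_{j-1}-2B/\Gamma\ge x_{j-1}-2\zeta$. ∎

### C.2 Proof of Lemma 6

Put $t_0=\Gamma^6T^{1/100}\le T^{1/50}$ and $R_k=\min\{T',T^{(4/3)^k}\}$. We prove by induction on $k=0,\dots,r$ that
$$\text{the default action leads at }x_{2k+1}\text{ throughout }[T^{1/100},R_k).\tag{11}$$

While the line is idle, $x_0\le Y_1-\rho$ and $Y_j\ge Y_{j-1}+\rho$. Induction on $j$ gives $x_{j-1}\le Y_j-\rho/2$ and $x_j\le Y_j+2\zeta$. Thus the default action leads at every odd state throughout $[T^{1/100},T)$. In particular, (11) holds for $k=0$.

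Assume (11) for $k-1$, and put $j=2k$. For $t\in[t_0,R_{k-1})$, Lemma 3(iii) gives
$$|x_{j-1}-\lambda Y_{j-1}|\le2B\Gamma^3/t\le\zeta.$$
At the state $x_j$, it follows that
$$|Q_{\mathsf m}-Q_{\mathsf d}|\le\Gamma^4/t\le\Gamma^{-2},\qquad Q_{\mathsf m}-Q_{\mathsf f}=\lambda(1-\kappa)(Y_j-x_{j-1})\ge\rho/4.$$
This verifies (6). Whenever the line is uphill, regardless of the value of $x_{j-1}$,
$$Q_{\mathsf m}-\kappa Q_{\mathsf f}-(1-\kappa)Q_{\mathsf d}=\lambda\kappa(1-\kappa)(Y_j-\lambda Y_{j-1})\ge\tfrac12\kappa(\rho-\zeta)\ge1/\Gamma.$$
This verifies (7). Apply Lemma 5 with $t_1=R_{k-1}$ and $t_2=R_k$.

At each time in $[t_0,R_k)$, the forward action at $x_j$ is now either the worst action or has probability at most $1/\Gamma$. Therefore
$$x_j\le Y_j+2\kappa B+2\zeta\le Y_{j+1}-\rho/2.$$
Together with the idle interval, this proves (11) for $k$.

Finally, $R_r=T'$. Lemma 3(iii) at the output state shows that the line is shut throughout $[T,T']$. ∎

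## Appendix D. Upper bounds on the values (Lemma 7)

**A bound for one level.** Fix $l<n$, and let $\ell$ be the common length of its two ring lines. Put
$$M=\max\{c+B^{-3},\ h+3,\ G_l\},\qquad M'=\max\{b_l,M\}.$$
Lemma 4(i) gives $g_l\le M'+2\ell\zeta$ and then $b_l\le(1-\beta)M'+\beta M+4\ell\zeta$. Hence $M'\le M+4\ell\zeta/\beta$. Applying Lemma 4(i) to the other two lines as well,$$b_l,\,g_l\le M+\delta,\qquad p_l,\,q_l\le\max\{c+7,\ h+7,\ G_l\}+\delta.\tag{12}$$
The second bound also holds for $l=n$, because $p_n,q_n\le2w_n=G_n$.

**Bounds for the chains.** Let $y\ge\max\{c,h\}+7$, and suppose that $q_l\le y$ for every zero bit $l$. We claim that
$$h_j\le\max\{v_j,\ y-w_{j+1}\}+2(n-j)\delta.\tag{13}$$
This is clear for $j=n$. At a zero bit, $h_{l-1}\le\max\{h_l,y-w_l\}+\zeta$. At a one bit, (12) gives $h_{l-1}\le\max\{h_l+w_l,y-w_l\}+2\delta$. Since $w_{l+1}\ge2w_l$, downward induction proves (13).

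Combining (12) and (13), for every $l$,
$$p_l-w_l\le\max\{v_l+w_l,\ y-w_l\}+2n\delta.\tag{14}$$
Here $v_l+w_l$ equals $v_{l-1}$ at a one bit, and equals $v'$ when $l=i$. We also have
$$c_j\le\max\Big\{0,\ \max_{l>j}(p_l-w_l)\Big\}+n\zeta.\tag{15}$$

**Part (i).** Take $y=\max\{c,h\}+7$. Use $p_l\le y$ at zero bits and (14) at one bits. Equations (13) and (15) give
$$c_j,\,h_j\le\max\{v_j,\ y-w_{j+1}\}+B^{-6}.$$
For $j=0$, this forces $\max\{c,h\}\le v+B^{-6}$. Then $y\le v_j+W_j+8$, so (2) gives $y-w_{j+1}\le v_j$ for every $j$.

**Part (ii).** Take $y=\max\{c,h,v'\}+10$, and now use (14) also for $l=i$. We obtain $\max\{c,h\}\le\max\{v',y-100\}+B^{-6}$. This forces $\max\{c,h\}\le v'+B^{-6}$, so $y\le v'+11$. By (13) and (4),
$$h\le\max\{v,\ v'-89\}+B^{-6}\le v'-80.$$

**Part (iii).** Fix $1\le l<i$. By (13), (2) and (4),
$$G_l\le\max\{v+w_l,\ \ v'+11-w_{l+1}+2w_l\}+B^{-6}\le v'-80.$$
Since $c\ge v'-1$, the first bound in (12) gives $b_l,g_l\le c+2B^{-3}$. The input of $\mathsf L(b_l)$ is therefore at most
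$$(1-\beta)(c+2B^{-3})+\beta(c-79)\le c-\beta.$$
This line is uphill because $c_l+W_{l-1}-h-1\ge78$. It is thus idle, and (8) handles the other two lines. ∎

## Appendix E. Analysis of the counter (Lemmas 8 and 9)

### E.1 Proof of Lemma 8

Let $\varpi$ be the probability of the starter's first action. Then
$$o=\frac{2w_n\varpi\xi}{1-\varpi+\varpi\xi}.$$

**The starter is initially slow.** While $\varpi\le\frac34$, we have $o\le6\xi w_n$ and $D(o)\le4$, and the gap between the two Q-values is at most $8\xi w_n$. Each update increases the logit difference by at most $16\eta\xi w_n$. Since $16\xi w_n\sqrt H\le1<\log3$, these bounds persist through time $\sqrt H$.

The line $\mathsf L(q_n)$ is therefore idle throughout $[0,\sqrt H)$, and it is always uphill. Lemma 6 keeps it shut from time $\sqrt H$ through time $H^{(4/3)^n/2}\ge H^{100n}$. While it is shut, $q_n\le w_n+1$. By monotonicity, $T_{2^{n-1}}\ge H^{100n}$.

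**The starter eventually converges.** It is $H$-regular, and its first action always leads by at least $1/H$. Lemma 3(iii), with $H$ in place of $\Gamma$, gives $1-\varpi\le H^{-3}$ from time $H^6$ on. At those times,
$$2w_n-o\le2w_n(1-\varpi)/\xi\le H^{-2}\le e_n.$$
This proves (c). Repeated use of Lemma 4(ii) shows that $T_{2^{n-1}}<\infty$.

**The other levels are ready.** By (5), we have $c_j\ge w_n-\delta$ for all $j<n$ from time $H^n$ on. This proves (b). Throughout $[H^n,T_{2^{n-1}})$, Lemma 7(iii) applies with $m=2^{n-1}-1$, $i=n$ and $v'=w_n$. This proves (a). ∎

### E.2 Proof of Lemma 9

Write $T=T_m$, and let $O$ be the set of zero bits of $m$ above $i$. All lower bounds on values persist once established, by Lemma 1.

The lines $\mathsf L(p_i)$ and $\mathsf L(q_i)$ are always uphill. By (a) and Lemma 6,
$$\mathsf L(p_i)\text{ is shut on }[T,T^{[5]}],\qquad\mathsf L(q_i)\text{ is shut on }[T,T^{[208]}].\tag{16}$$

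**Step 1: the higher zero bits remain blocked.** Set
$$T'=\min\big\{\max\{T_{m+1},T^{[208]}\},\ T^{[8207]}\big\}.$$
Throughout $[T,T')$, we have $q_i\le\max\{c,v'\}+10$. This follows either from (16) or from the definition of $T_{m+1}$.

Consider a time in this interval at which every $\mathsf L(b_l)$ with $l\in O$ is shut. By (8) and Lemma 7(ii),
$$c\le v'+B^{-6},\qquad h\le v'-80.\tag{17}$$
For $l\in O$, we have $v'\le v_l+W_{l-1}$, and (b) gives $c_l\ge v_l-1$. Hence $c_l+W_{l-1}-h-1\ge78$. Both lines of ring $l$ are therefore uphill at that time.

Suppose that there is a first time $t\in[T,T')$ at which some $\mathsf L(b_l)$ with $l\in O$ is not shut. This line was uphill throughout $[T,t)$. By (a) and Lemma 6, it is shut at time $t$, because $17\cdot8207<200000$. This is a contradiction.

Thus, throughout $[T,T')$, these lines are shut, their rings are uphill, and Lemma 7(ii) applies. Equations (16) and (17) give $q_i\le v'+8$ on $[T,T^{[208]})$. By monotonicity,
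$$T_{m+1}\ge T^{[208]}.\tag{18}$$

**Step 2: both chains settle at the current count.** On $[T,T^{[5]}]$, Step 1 and (16) verify the hypothesis of Lemma 7(i). Hence $c_j,h_j\le v_j+B^{-6}$ there. This includes the asserted bound on $c$ at time $T$.

On the same interval, $q_k>v+10$, while the default of $\mathsf L(q_k)$ is at most $v+7$. Reading Lemma 4(i) backward from the output shows that the input and all states of this line have value at least $v+9$. Lemma 4(iii) therefore applies to all its states at once. Using (c), at time $T^{[1]}$ we obtain
$$q_l\ge v_l+2w_l-e_l-\delta\qquad\text{for every one bit }l\text{ of }m.\tag{19}$$
For $j<n$, apply (5) with the lowest one bit above $j$. From time $T^{[2]}$ on,
$$h_j\ge v_j-e_{j+1}-2\delta.\tag{20}$$
Together with (b), this gives
$$|c_j-v_j|,\ |h_j-v_j|\le B^{-6}\qquad\text{on }[T^{[2]},T^{[5]}].\tag{21}$$

**Step 3: the second line of each higher ring rests.** Fix $l\in O$. On $[T^{[2]},T^{[3]})$, the input of $\mathsf L(g_l)$ is at most $v+\frac12$, because $\mathsf L(b_l)$ is shut. Its default is at least $v+1$, so it is idle. It remains uphill by Step 1. Lemma 6 gives
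$$\mathsf L(g_l)\text{ is shut on }[T^{[3]},T')\qquad(l\in O).\tag{22}$$

**Step 4: ring $i$ acquires its exit value.** By (21) and (4), both lines of ring $i$ are downhill on $[T^{[2]},T^{[5]}]$. Each of their expressions $Y_j$ varies by at most $2B^{-6}$ on this interval. Moreover, $G_i\ge v+100$ there.

The default action at each ring state has an expression of at least $Y_j-2B^{-6}$. Lemma 3(i) therefore gives
$$x_j\ge Y_j-5B^{-6}\qquad\text{on }[T^{[3]},T^{[5]}].\tag{23}$$
For $j\ge2$, the downhill condition now implies $x_{j-1}\ge Y_j+\rho/2$. This also holds at the first state of $\mathsf L(b_i)$. Indeed, (23) gives $g_i\ge v+1$, so its input is at least $v+1$.

Let $x$ be the first state of $\mathsf L(g_i)$, and let $Y_1$ be its default expression. Apply Lemma 4(iii) to all the other states of the ring. On $[T^{[4]},T^{[5]}]$,
$$b_i\ge(1-\beta)x+\beta G_i-4\ell\zeta.\tag{24}$$
Since $x\ge Y_1-5B^{-6}$ and $G_i\ge Y_1+90$, it follows that $b_i\ge Y_1+\beta$.

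Lemma 4(iii) now applies to $x$ as well, giving $x\ge b_i-2\zeta$ at time $T^{[5]}$. Substituting into (24) yields
$$b_i\ge G_i-(4\ell+2)\zeta/\beta\ge G_i-\delta/2\qquad\text{at time }T^{[5]}.$$

**Step 5: the new value reaches the chains.** Apply Lemma 4(ii) to the $201$ states of $\mathsf L(p_i)$, and use (20). At time $T^{[206]}$,
$$p_i\ge v_i+2w_i-e_{i+1}-3\delta=v_i+2w_i-e_i.\tag{25}$$
By (5), from time $T^{[207]}$ on,
$$c_j\ge v'-B^{-6}\qquad(j<i).\tag{26}$$
Applying Lemma 4(ii) to the $8001$ states of $\mathsf L(q_i)$ gives $q_i\ge v'+w_i-1>v'+10$ at time $T^{[8207]}$. Hence $T_{m+1}\le T^{[8207]}$. With (18), this shows that $T'=T_{m+1}$.

**Step 6: the induction hypothesis is restored.** The zero bits of $m+1$ are the elements of $O$ and the bits below $i$. By (18),
$$[T_{m+1}^{1/100},T_{m+1})\subseteq[T^{[207]},T').$$
On this interval, Step 1, (26) and Lemma 7(iii) establish (a) for the bits below $i$.

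For $l\in O$, equations (22), (17) and (26) bound the input of $\mathsf L(b_l)$ by
$$g_l+2\beta B\le h+3\le c-1.$$
This line is uphill, so it is idle. It is also shut, so (8) shows that $\mathsf L(p_l)$ and $\mathsf L(q_l)$ are idle. This proves (a) for $m+1$.

Part (b) follows from (26) for $j<i$. For $j\ge i$, it follows from the previous instance of (b), since $v_j(m+1)=v_j(m)$. The lowest one bit of $m+1$ is $i$, so part (c) follows from (25) and (19). Finally, (18) gives $T_{m+1}\ge T_m^{100}$. ∎
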